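\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sectionheadline}[1]{\paragraph{\textbf{#1.}}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{Sharp Generalization Bounds for Path-based Robust Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The failure probabilities of a network usually have to be estimated from past observations.
In the hybrid flow model of Mies, Peis and Wierz, the failure scenarios are grouped into $K$ classes, each of which is represented by its worst case.
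Their bound on the generalization error after $N$ observations can be of order $C\sqrt{K/N}$, where $C$ is the largest capacity of a scenario and $K$ may be exponential in the size of the network.
We prove a data-dependent bound which is never weaker and requires only a near-linear number of observations for every grouping.

For networks with $m$ arcs, at most $r\geq 2$ of which fail together, we show that the worst-case error is of the exact order
\[
C\sqrt{\min\{N,\;K,\;m\ln(\eu r)\ln(\eu m/r)\}/N}.
\]
We also determine the exact order for the fully stochastic model, which turns out to be smaller.
Thus, grouping scenarios can increase the generalization error.
\end{abstract}

\section{Introduction}

A flow which is scheduled along fixed paths loses every path that meets a failing arc.
A planner may guard against the worst failure, or may average over failures according to their probabilities.
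The hybrid model of \citet{mies} lies between these options.
It partitions the failure scenarios into classes, weights each class by its probability, and evaluates a flow by the worst scenario of each class.

If the weights are estimated from data, the same observations are used both to choose a flow and to assess it.
One therefore needs a guarantee which holds for all feasible flows at once.
Theorem~5.2 of \citet{mies} provides such a guarantee by treating the losses in different classes as unrelated numbers.
As a result, it may call for as many observations as there are classes, up to $2^m$ in a network with $m$ arcs.
However, all losses stem from one flow which respects the capacities.
This paper determines how much can be gained from that fact.

\sectionheadline{Related work}

Later work on path-based robust flows has concentrated on computational complexity \citep{disser,matuschke}.
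We are not aware of an improved generalization bound for the hybrid model itself.

The loss in a class is a maximum of linear functions of the flow, and such losses are studied in learning theory.
For mixtures of hypotheses facing the worst of $M$ perturbations, \citet{akm} obtain a sample size nearly linear in $M$ from the contraction inequality of \citet{foster}; see also \citet{ak}.
\citet{sabato} obtain a logarithmic dependence on $M$ in multi-instance learning by means of covering numbers.
For flows, one can build a cover by sampling paths, following Maurey's method \citep[see][]{zhang}.
Dudley's integral then gives an error of order $F\sqrt{\ln|\mathcal P|\ln|\Omega|/N}\,\ln N$, where $F$ is the maximum flow value, $\mathcal P$ the set of paths and $\Omega$ the set of scenarios.
This estimate does not have the right order: $F$ may be much larger than the capacity of any scenario, $\ln|\mathcal P|$ may be linear in $m$, and the factor $\ln N$ is superfluous.

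Our proofs use several known ideas.
Poisson unions are a standard device in the theory of random sets \citep{matheron}.
We decompose a distribution by the information bottleneck \citep{witsenhausen,tishby}, whose relation to strong data processing inequalities is described by \citet{anantharam}.
\citet{austin} obtains concentrated components from a related entropy argument.
Chaining with mutual information is developed by \citet{asadi} and \citet{liu}, and sharing one budget among all scales is the principle behind the ellipsoid theorem of \citet[Section~4.1]{talagrand}.
Our lower bound adapts a construction of \citet{feldman}, who reads off the bits of a message by maximizing over codewords.
It selects units of flow by address arcs, much as \citet{liberty} select rows of a database.
Neither of these two settings involves arc capacities.

\sectionheadline{Our contribution}

Theorem~\ref{thm:main} strengthens the bound of \citet{mies} for every network, partition and sample.
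Its new term depends only on the capacities and on an entropy of the observed frequencies.
If at most $r$ arcs fail together, it shows that
\[
O\big(m\ln(\eu r)\ln(\eu m/r)/\varepsilon^2\big)
\]
observations suffice for an expected error of $\varepsilon C$, whatever the partition.
If arbitrary sets of arcs may fail, this is $O(m\ln m/\varepsilon^2)$ instead of $O(2^m/\varepsilon^2)$.

Theorem~\ref{thm:sharp} gives a matching lower bound, including both logarithms, for all $2\leq r\leq m$ and all numbers of classes and observations.
It also shows that the fully stochastic model needs $\Theta((m/r)\ln(\eu r)/\varepsilon^2)$ observations in the worst case.

\sectionheadline{Outline}

Section~\ref{sec:model} fixes the model and the notation.
Section~\ref{sec:techniques} develops the tools for the generalization bound, which is proven in Section~\ref{sec:bound}.
Section~\ref{sec:lower} constructs networks on which the bound is attained.
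We close with the questions that remain open.

\section{Hybrid flow model}
\label{sec:model}

\sectionheadline{Flows and scenarios}

Let $G=(V,E)$ be a directed graph with $m$ arcs and capacities $u_e>0$.
Parallel arcs are allowed.
We write $\mathcal P$ for the set of paths from the source to the sink, and
\[
\mathcal F=\Big\{x\in\mathbb R_{\geq0}^{\mathcal P} : \sum_{P\ni e}x_P\leq u_e \text{ for all } e\in E\Big\}
\]
for the set of feasible flows.
A scenario $\eta\subseteq E$ destroys the amount $\eta(x)=\sum_{P\cap\eta\neq\emptyset}x_P$ and leaves $\val_\eta(x)=\sum_Px_P-\eta(x)$.
Let $\Omega\subseteq 2^E$ be a set of scenarios, at least one of them nonempty, and let $\Omega_1,\dots,\Omega_K$ be a partition of $\Omega$ into classes.
Put
\[
\lambda_k(x)=\max_{\eta\in\Omega_k}\eta(x),\qquad
\lambda_k^*=\max_{\eta\in\Omega_k}\sum_{e\in\eta}u_e,\qquad
C=\max_k\lambda_k^*.
\]
Then $0\leq\lambda_k(x)\leq\lambda_k^*\leq C$ for $x\in\mathcal F$.
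The model is \emph{fully stochastic} if every class is a singleton.

\sectionheadline{Generalization error}

Let $\eta_1,\dots,\eta_N$ be independent observations from a distribution $Q$ on $\Omega$.
Let $q_k=Q(\Omega_k)$, and let $\hat q_k$ be the fraction of observations in $\Omega_k$.
The true and the empirical value of a flow are
\[
\Phi(x)=\sum_kq_k\min_{\eta\in\Omega_k}\val_\eta(x),\qquad
\hat\Phi(x)=\sum_k\hat q_k\min_{\eta\in\Omega_k}\val_\eta(x).
\]
The bound of \citet[Theorem~5.2]{mies} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\hat\Phi(x)-\Phi(x)\leq\frac{2}{\sqrt N}\sum_k\lambda_k^*\sqrt{\hat q_k}+2C\sqrt{\frac{8\ln(4/\delta)}{N}}.
\end{equation}
Their Rademacher argument is uniform in $x$, and we study this uniform guarantee.
Accordingly, we define $\err_N=\Ex\sup_{x\in\mathcal F}(\hat\Phi(x)-\Phi(x))$.

\sectionheadline{Complexity parameters}

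Let $E_0$ be the set of arcs which occur in some scenario.
Our bound is expressed in terms of
\begin{equation}\label{eq:parameters}
D=\sum_{e\in E_0}\frac{u_e}{C}\ln\frac{\eu C}{u_e},\qquad
\hat H=\sum_{k:\,\hat q_k>0}\hat q_k\ln\frac{|\Omega_k|}{\min\{1,D\hat q_k\}}.
\end{equation}
We have $u_e\leq C$ on $E_0$ and $\sum_{e\in E_0}u_e\geq C$, so $D\geq1$.
Together with Jensen's inequality, this gives
\begin{equation}\label{eq:entropy}
\hat H\leq\sum_{k:\,\hat q_k>0}\hat q_k\ln\frac{|\Omega_k|}{\hat q_k}\leq\ln|\Omega|.
\end{equation}
The middle term is the largest entropy of a distribution on $\Omega$ whose class probabilities are the observed frequencies.

\section{Proof techniques}
\label{sec:techniques}

We first represent each flow by a probability distribution of small relative entropy.
We then bound the Rademacher complexity of maxima of linear functions over all such distributions.
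Throughout, $\Ent$, $\KL$ and $I$ denote entropy, relative entropy and mutual information, with natural logarithms.
For a distribution $p$ on a finite set $\mathcal R$ and a function $a\in[0,1]^{\mathcal R}$, we write $\langle a,p\rangle$ for the mean of $a$ under $p$.

\sectionheadline{From flows to distributions}

For $\eta\in\Omega$ and $R\subseteq E_0$, let $a_\eta(R)=1$ if $R\cap\eta\neq\emptyset$, and $a_\eta(R)=0$ otherwise.

\begin{lemma}\label{lem:poisson}
There are distributions $\pi$ and $p_x$, $x\in\mathcal F$, on $\mathcal R=2^{E_0}$ such that $\pi$ has full support and
\[
\KL(p_x\|\pi)\leq D,\qquad \langle a_\eta,p_x\rangle=1-\eu^{-\eta(x)/C}\quad\text{for all }\eta\in\Omega.
\]
\end{lemma}

\begin{proof}
Select each path $P$ independently with probability $1-\eu^{-x_P/C}$.
Let $R$ be the set of arcs of $E_0$ on the selected paths, and let $p_x$ be its law.
The set $R$ misses $\eta$ if and only if no path meeting $\eta$ is selected, which has probability $\eu^{-\eta(x)/C}$.

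Let $w_e=u_e/C\in(0,1]$ for $e\in E_0$.
By a union bound and the capacity constraint, $\Pr(e\in R)\leq w_e$.
Define $\pi(R)=\prod_{e\in R}w_e\big/\prod_{e\in E_0}(1+w_e)$.
Then
\[
\KL(p_x\|\pi)\leq\Ex\ln\frac1{\pi(R)}
\leq\sum_{e\in E_0}\Big(w_e\ln\frac1{w_e}+\ln(1+w_e)\Big)\leq D.\qedhere
\]
\end{proof}

\sectionheadline{Decomposition}

The next lemma considers a random distribution $X$.
It reveals enough about $X$ to make every linear function of $X$ concentrated.
The information spent is charged to the information gained about a single draw from $X$.

\begin{lemma}\label{lem:bottleneck}
Let $X$ be a random distribution on a finite set $\mathcal R$ which takes finitely many values.
Let $R$ have conditional law $X$ given $X$, and let $\beta>0$.
There is a random variable $Z$ with finitely many values, conditionally independent of $R$ given $X$, such that
\begin{equation}\label{eq:charge}
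I(X;Z)\leq\beta\, I(R;Z),
\end{equation}
and such that for every $a\in[0,1]^{\mathcal R}$, the variable $\xi=\langle a,X-\Ex[X\mid Z]\rangle$ satisfies
\begin{equation}\label{eq:concentration}
\Ex[\xi^2\mid Z]\leq\frac1{4\beta},\qquad \Ex[\eu^{\beta\xi^2}\mid Z]\leq\sqrt2.
\end{equation}
For $\beta=1$, one may take $Z$ constant.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X$.
For a distribution $\nu$ on the support of $\mu$, let $\bar\nu=\sum_p\nu(p)p$ be its barycenter, and put $\varphi(\nu)=\Ent(\nu)-\beta\,\Ent(\bar\nu)$.
Every finite mixture $\mu=\sum_z\omega_z\mu_z$ with positive weights defines a variable $Z$ such that $X$ has law $\mu_z$ given $Z=z$.
It satisfies
\begin{equation}\label{eq:gain}
\begin{split}
\sum_z\omega_z\varphi(\mu_z)-\varphi(\mu)
&=\beta I(R;Z)-I(X;Z)\\
&=\sum_z\omega_z\big(\beta\,\KL(\bar\mu_z\|\bar\mu)-\KL(\mu_z\|\mu)\big).
\end{split}
\end{equation}
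Since $\varphi$ is continuous on a simplex, the convex hull of its graph is compact.
Hence some finite mixture maximizes \eqref{eq:gain}, and we choose it.
Comparison with the trivial mixture gives \eqref{eq:charge}.

Fix $z$ and a distribution $\nu\ll\mu_z$.
For small $\epsilon>0$, the vector $\nu_\epsilon=(\mu_z-\epsilon\nu)/(1-\epsilon)$ is a distribution.
Splitting $\mu_z$ into $\nu$ and $\nu_\epsilon$ cannot increase \eqref{eq:gain}.
We apply the identity \eqref{eq:gain} to this splitting and drop the nonnegative term involving $\KL(\bar\nu_\epsilon\|\bar\mu_z)$ to obtain
\[
\epsilon\beta\,\KL(\bar\nu\|\bar\mu_z)\leq\epsilon\,\KL(\nu\|\mu_z)+(1-\epsilon)\KL(\nu_\epsilon\|\mu_z).
\]
The last term is $O(\epsilon^2)$, since relative entropy is bounded by the $\chi^2$-divergence.
Letting $\epsilon\to0$ and using Pinsker's inequality yields
\[
2\beta\langle a,\bar\nu-\bar\mu_z\rangle^2\leq\beta\,\KL(\bar\nu\|\bar\mu_z)\leq\KL(\nu\|\mu_z).
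\]
As in \citet{bobkov}, the Gibbs variational principle now gives, for all $\theta\in\mathbb R$,
\begin{equation}\label{eq:mgf}
\ln\Ex[\eu^{\theta\xi}\mid Z=z]
=\max_{\nu\ll\mu_z}\big(\theta\langle a,\bar\nu-\bar\mu_z\rangle-\KL(\nu\|\mu_z)\big)\leq\frac{\theta^2}{8\beta}.
\end{equation}
Expanding at $\theta=0$ proves the first part of \eqref{eq:concentration}.
For an independent standard normal variable $\gamma$, we get
$\Ex[\eu^{\beta\xi^2}\mid Z]=\Ex[\eu^{\sqrt{2\beta}\gamma\xi}\mid Z]\leq\Ex\,\eu^{\gamma^2/4}=\sqrt2$.
For $\beta=1$ and constant $Z$, the bound in \eqref{eq:mgf} is Hoeffding's lemma.
\end{proof}

\sectionheadline{Chaining}

We apply the decomposition at the scales $\beta=4^l$.
Two costs are paid only once for all scales.
The first is the information about $R$, by the chain rule.
The second is the choice of a worst scenario, which does not depend on the scale.

\begin{proposition}\label{prop:chaining}
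Let $\pi$ have full support on a finite set $\mathcal R$, let $D>0$, and let $B=\{p:\KL(p\|\pi)\leq D\}$.
Let $f_k(p)=\max_{a\in A_k}\langle a,p\rangle$ for finite nonempty sets $A_1,\dots,A_K\subseteq[0,1]^{\mathcal R}$.
Fix indices $k(1),\dots,k(N)$, among which $k$ occurs $N_k$ times, and put
\[
H=\sum_{k:\,N_k>0}\frac{N_k}N\ln\frac{|A_k|}{\min\{1,DN_k/N\}}.
\]
Then, for independent uniform signs $\sigma_1,\dots,\sigma_N$,
\[
\Ex\max_{p\in B}\sum_{i=1}^N\sigma_if_{k(i)}(p)\leq7\sqrt{ND(1+H)}.
\]
If all $A_k$ are singletons, the left-hand side is at most $\sqrt{2ND}$.
\end{proposition}

\begin{proof}
We omit all $k$ with $N_k=0$.
For each sign vector $\sigma$, fix a maximizer $X=X(\sigma)\in B$.
Given $\sigma$, draw $R$ from $X$.
We construct variables $Z_1,Z_2,\dots$ and write $Y_l=(Z_1,\dots,Z_l)$, with $Y_0$ constant.
For each value of $Y_{l-1}$, apply Lemma~\ref{lem:bottleneck} with $\beta=4^l$ to the conditional law of $X$, and generate $Z_l$ from $(X,Y_{l-1})$ using fresh randomness.
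Thus $Y_l$ is conditionally independent of $(\sigma,R)$ given $X$.
Put
\[
X_l=\Ex[X\mid Y_l],\qquad s_i^l=\Ex[\sigma_i\mid Y_l],\qquad \xi_l(a)=\langle a,X-X_l\rangle.
\]
For every $l\geq0$, the variable $\xi_l(a)$ satisfies \eqref{eq:concentration} with $\beta=4^l$, conditionally on $Y_l$.

\emph{Step 1: the signs.}
Let $\alpha_j=I(R;Z_j\mid Y_{j-1})$.
By the chain rule and data processing,
\[
\sum_j\alpha_j\leq I(R;X)=\Ex\,\KL(X\|\pi)-\KL(\Ex X\|\pi)\leq D.
\]
Pinsker's inequality, independence of the signs, data processing and \eqref{eq:charge} give, in this order,
\[
\frac12\sum_i\Ex(s_i^l)^2\leq\sum_iI(\sigma_i;Y_l)\leq I(\sigma;Y_l)\leq I(X;Y_l)\leq\sum_{j=1}^l4^j\alpha_j.
\]
Since $(s_i^l)_l$ is a martingale, $\Ex(s_i^{l+1}-s_i^l)^2\leq\Ex(s_i^{l+1})^2$.
Therefore
\begin{equation}\label{eq:signs}
\sum_{l\geq0}4^{-l}\sum_i\Ex(s_i^{l+1}-s_i^l)^2
\leq2\sum_{j\geq1}4^j\alpha_j\sum_{l\geq j-1}4^{-l}\leq\frac{32}3D.
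\end{equation}

\emph{Step 2: the losses.}
Let $g_{k,l}=f_k(X)-f_k(X_l)$.
We claim that for every integer $L\geq0$,
\begin{equation}\label{eq:losses}
\sum_{l=0}^L4^l\,\Ex g_{k,l}^2\leq4\ln|A_k|+2(L+1).
\end{equation}
For $a\in A_k$, let $d_l(a)=\Ex[\xi_l(a)\mid Y_{l+1}]=\langle a,X_{l+1}-X_l\rangle$ if $l<L$, and let $d_L(a)=\xi_L(a)$.
By \eqref{eq:concentration} and Jensen's inequality, $\Ex[\exp(4^ld_l(a)^2)\mid Y_l]\leq\sqrt2$.
The variables $d_j(a)$ with $j<l$ are functions of $Y_l$, so successive conditioning yields
$\Ex\exp(\sum_{l=0}^L4^ld_l(a)^2)\leq2^{(L+1)/2}$.
Summing over $a$ and applying Jensen's inequality again,
\[
\Ex\max_{a\in A_k}\sum_{l=0}^L4^ld_l(a)^2\leq\ln|A_k|+\frac{\ln2}2(L+1).
\]
Moreover, $2^l\xi_l(a)=\sum_{j=l}^L2^{l-j}\,2^jd_j(a)$.
Young's convolution inequality thus shows that $\sum_{l=0}^L4^l\xi_l(a)^2\leq4\sum_{l=0}^L4^ld_l(a)^2$.

Let $a^*\in A_k$ attain $f_k(X)$ and let $a_l\in A_k$ attain $f_k(X_l)$, with ties broken by a fixed order.
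Then
\[
\xi_l(a_l)\leq g_{k,l}\leq\xi_l(a^*),\qquad\text{hence}\qquad g_{k,l}^2\leq\xi_l(a^*)^2+\xi_l(a_l)^2.
\]
As $a^*$ does not depend on $l$, the terms $\xi_l(a^*)^2$ contribute at most $4\ln|A_k|+2(L+1)\ln2$ to \eqref{eq:losses}.
As $a_l$ is a function of $Y_l$, we have $4^l\Ex\xi_l(a_l)^2\leq1/4$ by \eqref{eq:concentration}.
Since $2\ln2+1/4<2$, the claim follows.

\emph{Step 3: combination.}
Let $L_k$ be the least integer $L\geq0$ with $4^{-L}\leq DN_k/N$.
Then $\sum_k4^{-L_k}\leq D$ and $L_k\leq1+\log_4(1/\min\{1,DN_k/N\})$.
By \eqref{eq:losses},
\begin{equation}\label{eq:total}
\sum_kN_k\sum_{l=0}^{L_k}4^l\,\Ex g_{k,l}^2\leq4N(1+H).
\end{equation}
Let $\zeta_k=\sum_{i:\,k(i)=k}(\sigma_i-s_i^{L_k})$.
This is a sum of $N_k$ independent signs minus its conditional expectation, so $\Ex\zeta_k^2\leq N_k$.
We have $s_i^0=0$, the increment $s_i^{l+1}-s_i^l$ is orthogonal to all functions of $Y_l$, and $\zeta_k$ is orthogonal to all functions of $Y_{L_k}$.
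Hence
\[
\Ex\sum_i\sigma_if_{k(i)}(X)
=\sum_i\sum_{l<L_{k(i)}}\Ex\big[(s_i^{l+1}-s_i^l)\,g_{k(i),l}\big]+\sum_k\Ex[\zeta_k\,g_{k,L_k}].
\]
We apply the Cauchy--Schwarz inequality to all terms at once.
By \eqref{eq:signs} and \eqref{eq:total}, the right-hand side is at most
\[
\Big(\frac{32}3D+\sum_k4^{-L_k}\frac{\Ex\zeta_k^2}{N_k}\Big)^{1/2}\big(4N(1+H)\big)^{1/2}
\leq\sqrt{\frac{140}3ND(1+H)}.
\]
This proves the first statement.

The case of singletons $A_k=\{a^k\}$ is classical.
For $\theta>0$ and $p\in B$, the Gibbs variational principle gives
\[
\theta\sum_i\sigma_i\langle a^{k(i)},p\rangle\leq D+\ln\sum_{R\in\mathcal R}\pi(R)\exp\Big(\theta\sum_i\sigma_ia^{k(i)}(R)\Big).
\]
By Jensen's inequality, the expectation of the right-hand side is at most $D+N\theta^2/2$.
Choose $\theta=\sqrt{2D/N}$.
\end{proof}

\section{A generalization bound for hybrid flows}
\label{sec:bound}

We now return to flows, with $D$ and $\hat H$ as defined in \eqref{eq:parameters}.

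\begin{theorem}\label{thm:main}
For any network, any scenario set, any partition and any distribution $Q$, let
\[
\hat\Gamma=\min\Big\{\sum_k\lambda_k^*\sqrt{\hat q_k},\;\;39\,C\sqrt{D(1+\hat H)}\Big\}.
\]
Then $\err_N\leq\Ex\hat\Gamma/\sqrt N$.
Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{x\in\mathcal F}\big|\hat\Phi(x)-\Phi(x)\big|\leq\frac{\hat\Gamma}{\sqrt N}+3C\sqrt{\frac{\ln(4/\delta)}{2N}}.
\]
In the fully stochastic model, both statements also hold with $8C\sqrt D$ in place of $\hat\Gamma$.
\end{theorem}

\begin{proof}
Let $k(i)$ be the class of $\eta_i$.
We have $\hat\Phi(x)-\Phi(x)=\sum_k(q_k-\hat q_k)\lambda_k(x)$.
Consider the empirical Rademacher complexity
\[
\hat R_N=\frac1N\,\Ex_\sigma\sup_{x\in\mathcal F}\sum_i\sigma_i\lambda_{k(i)}(x).
\]
For a class of functions with values in $[0,C]$, the supremum of the true mean minus the empirical mean has expectation at most $2\Ex\hat R_N$.
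With probability at least $1-\delta/2$, it is at most $2\hat R_N+3C\sqrt{\ln(4/\delta)/(2N)}$ \citep[Theorem~3.3 and its proof]{mohri}.
We apply this to the losses $\lambda_k(x)$ and to $C-\lambda_k(x)$, which have the same Rademacher complexity.
It remains to show that $2\hat R_N\leq\hat\Gamma/\sqrt N$.

For the first term of the minimum, we argue as \citet{mies} do:
\[
N\hat R_N\leq\sum_k\lambda_k^*\,\Ex_\sigma\Big(\sum_{i:\,k(i)=k}\sigma_i\Big)_+\leq\frac12\sum_k\lambda_k^*\sqrt{N\hat q_k}.
\]
For the second term, let $A_k=\{a_\eta:\eta\in\Omega_k\}$ and define $f_k$ as in Proposition~\ref{prop:chaining}.
Lemma~\ref{lem:poisson} yields
\[
\lambda_k(x)=-C\ln\big(1-f_k(p_x)\big),\qquad 0\leq f_k(p_x)\leq1-1/\eu.
\]
The function $y\mapsto-C\ln(1-y)$ has Lipschitz constant $\eu C$ on this interval.
Composition with a Lipschitz function multiplies the Rademacher complexity by at most the Lipschitz constant \citep[Lemma~5.7]{mohri}.
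Since $\KL(p_x\|\pi)\leq D$, Proposition~\ref{prop:chaining} gives
\[
N\hat R_N\leq\eu C\,\Ex_\sigma\sup_{x\in\mathcal F}\sum_i\sigma_if_{k(i)}(p_x)\leq7\eu C\sqrt{ND(1+\hat H)}.
\]
In the fully stochastic model, it gives $N\hat R_N\leq\eu C\sqrt{2ND}$.
Finally, $14\eu<39$ and $2\sqrt2\,\eu<8$.
\end{proof}

Both summands of the new bound are smaller than their counterparts in \eqref{eq:old}.
To see the size of the gain, let $\Omega$ be the set $\Omega^{(r)}=\{\eta\subseteq E:|\eta|\leq r\}$, where $1\leq r\leq m$, and put
\[
D_{m,r}=\frac mr\ln(\eu r),\qquad\kappa_{m,r}=m\ln(\eu r)\ln\frac{\eu m}r.
\]
Now $C$ is the sum of the $r$ largest capacities, so the average of $u_e/C$ over all arcs is at most $1/r$.
The function $w\ln(\eu/w)$ is concave and increasing on $(0,1]$, and $|\Omega^{(r)}|\leq(\eu m/r)^r$.
Using \eqref{eq:entropy}, we obtain
\begin{equation}\label{eq:kappa}
D\leq D_{m,r},\qquad 1+\hat H\leq2r\ln\frac{\eu m}r,\qquad\hat\Gamma\leq56\,C\sqrt{\kappa_{m,r}}.
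\end{equation}
These estimates hold for all capacities and all partitions.

If only the optimal value of the model is of interest, the entropy term can be dropped.
The following argument passes to a linear model at the optimum, an idea which is used for general convex programs by \citet{guigues}.

\begin{corollary}\label{cor:value}
For every partition,
\[
0\leq\Ex\max_{x\in\mathcal F}\hat\Phi(x)-\max_{x\in\mathcal F}\Phi(x)\leq8C\sqrt{D/N}.
\]
\end{corollary}

\begin{proof}
The first inequality follows from $\Ex\hat\Phi(x)=\Phi(x)$.
By Theorem~5.1 of \citet{mies}, $\max_x\Phi(x)$ is the infimum of $\max_x\Ex_{\eta\sim Q'}\val_\eta(x)$ over all distributions $Q'$ with class probabilities $q_k$.
Since $\Omega$ is finite, some $Q^*$ attains this infimum.
The law of $\hat\Phi$ does not change if we draw the observations from $Q^*$.
Moreover, $\hat\Phi(x)\leq\frac1N\sum_i\val_{\eta_i}(x)$.
Thus the difference in question is at most the value of $\err_N$ for the fully stochastic model under $Q^*$, and Theorem~\ref{thm:main} applies.
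\end{proof}

\section{Worst-case results}
\label{sec:lower}

We show that the above bounds are attained by series graphs with equal capacities.
We write $[n]=\{1,\dots,n\}$.

\sectionheadline{Instances}

Let $m\geq8$ and $2\leq r\leq m$.
Define the positive integers
\[
h=\lfloor\log_2\min\{r,m/4\}\rfloor,\qquad b=\lfloor\log_2m\rfloor-h-1,\qquad T=2^{h-1}b.
\]
They satisfy
\begin{equation}\label{eq:sizes}
\begin{gathered}
2^h\leq r<2^{h+3},\qquad 2^{h+b+1}\leq m<2^{h+b+2},\\
\ln(\eu r)\leq4h,\qquad\ln(\eu m/r)\leq4b.
\end{gathered}
\end{equation}
The network consists of $2^{b+1}$ layers in series, each with $2^h$ parallel arcs.
For each $S\subseteq[b]$, there is an \emph{address layer} with arcs $(S,g,0)$ and $(S,g,1)$, $g\in[2^{h-1}]$.
For each $j\in[2^b]$, there is a \emph{data layer} with arcs $(j,y)$, $y\in\{0,1\}^h$.
We add parallel arcs to the first layer until there are $m$ arcs in total, and we never use these arcs.
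All capacities equal $8b$.
For the scenario set $\Omega^{(r)}$, this gives $C=8br\leq128\,T$.

We route $T$ units of flow, indexed by $U=[2^{h-1}]\times[b]$.
In address layer $S$, the unit $(g,v)$ uses the arc $(S,g,1)$ if $v\in S$, and $(S,g,0)$ otherwise.
Its arcs in the data layers are chosen later.

For $j\in[2^b]$, $\iota\in[h]$ and a word $z\in\{0,1\}^U$, let $S_g=\{v:z(g,v)=0\}$ and
\[
\eta(j,\iota,z)=\{(S_g,g,1):g\in[2^{h-1}]\}\cup\{(j,y):y_\iota=1\}.
\]
This scenario has $2^h\leq r$ arcs, and it determines $j$, $\iota$ and $z$.
A unit survives it if and only if $z$ equals $1$ at this unit and the unit's arc $(j,y)$ in data layer $j$ has $y_\iota=0$.

\sectionheadline{Results}

We need an elementary estimate.
Let $\hat q$ be the frequencies of $N$ independent uniform draws from $n\geq2$ classes, and let $\Delta=\frac12\sum_k|\hat q_k-1/n|$.
Then
\begin{equation}\label{eq:binomial}
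\Ex\Delta\geq\tfrac18\min\{1,\sqrt{n/N}\}.
\end{equation}
Indeed, the centered binomial variable $Y=N\hat q_1-N/n$ has variance $\tau\geq N/(2n)$ and satisfies $\Ex Y^4\leq\tau+3\tau^2$.
H\"older's inequality gives $\Ex|Y|\geq\tau^{3/2}/(\Ex Y^4)^{1/2}\geq\frac12\min\{\tau,\sqrt\tau\}$, and $\Ex\Delta=\frac n{2N}\Ex|Y|$.

\begin{lemma}\label{lem:lower}
Suppose that $T\geq1000$.
Let $N\geq1$, $1\leq\ell\leq T/100$ and $2\leq n\leq2^bh\ell$ be integers.
In the above network, there are $n$ disjoint subsets of $\Omega^{(r)}$, each of size $2^{\ell-1}$, with the following property.
If they are classes of the partition and each has probability $1/n$, then
\[
\err_N\geq2^{-14}\,C\min\{1,\sqrt{n/N}\}.
\]
\end{lemma}

\begin{proof}
For $\iota\in[h]$ and each message $\mu\in\{0,1\}^\ell$, draw a word $z_{\iota,\mu}\in\{0,1\}^U$ uniformly and independently.
Let $\mathcal G$ be the event that, for all $\iota$ and all $\mu'\neq\mu$, there are at least $T/8$ units at which $z_{\iota,\mu'}=1$ and $z_{\iota,\mu}=0$.
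By Hoeffding's inequality, $\mathcal G$ fails with probability at most
\[
h\,4^\ell\,\eu^{-T/32}\leq T\,4^{T/100}\eu^{-T/32}\leq\tfrac12.
\]

Number the units, and let $z^{(i)}$ be the word $z$ with its $i$-th entry flipped.
For $(j,\iota,i)\in[2^b]\times[h]\times[\ell]$, define
\[
\Omega_{j,\iota,i}=\big\{\eta\big(j,\iota,z_{\iota,\mu}^{(i)}\big):\mu\in\{0,1\}^\ell,\ \mu_i=1\big\}.
\]
On $\mathcal G$, the words of distinct messages differ in more than two entries.
Hence $(\mu,i)\mapsto z_{\iota,\mu}^{(i)}$ is injective for each $\iota$, and the sets $\Omega_{j,\iota,i}$ are disjoint and of size $2^{\ell-1}$.
Fix $n$ of the index triples $k=(j,\iota,i)$.
Let $\hat q$ be the frequencies of $N$ uniform draws from these triples, independent of the words.

Given $\hat q$, we construct a flow.
For each pair $(j,\iota)$, let $\mu(j,\iota)$ be the message whose $i$-th bit is $1$ if and only if $k=(j,\iota,i)$ is one of the fixed triples and $\hat q_k<1/n$.
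In data layer $j$, assign each unit to the arc $(j,y)$ for which $y_\iota$ is the entry of $z_{\iota,\mu(j,\iota)}$ at this unit, for all $\iota\in[h]$.
Discard every unit which shares its arc in some data layer with at least $8b$ other units, and let $W$ be the number of discarded units.
Each remaining unit sends the amount $1$ along its path.
The resulting flow $x$ is feasible, since data arcs carry at most $8b$ and address arcs at most $b$.

We bound $W$ first without conditioning on $\mathcal G$.
For fixed $\hat q$, the units choose their arcs in any one data layer independently and uniformly.
If $J$ is the number of other units on the arc of a given unit, then $\Ex2^J\leq(1+2^{-h})^T\leq\eu^{b/2}\leq2^b$.
By Markov's inequality and a union bound over the data layers, the unit is discarded with probability at most $2^b\cdot2^{-8b}\cdot2^b\leq1/64$.
As $\mathcal G$ is independent of $\hat q$ and has probability at least $1/2$, it follows that
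\[
\Ex[W\mid\hat q,\mathcal G]\leq T/32.
\]

Assume $\mathcal G$, let $k=(j,\iota,i)$ be one of the fixed triples, and put $\mu=\mu(j,\iota)$.
If $\hat q_k<1/n$, then $\mu_i=1$, so $\Omega_k$ contains $\eta(j,\iota,z_{\iota,\mu}^{(i)})$.
At most the $i$-th unit survives this scenario.
Otherwise $\mu_i=0$, and every scenario of $\Omega_k$ stems from a message $\mu'\neq\mu$.
At least $T/8-1-W$ routed units survive each such scenario.
The positive and the negative parts of $(\hat q_k-1/n)_k$ both sum to $\Delta$.
Therefore
\[
\hat\Phi(x)-\Phi(x)=\sum_k\Big(\hat q_k-\frac1n\Big)\min_{\eta\in\Omega_k}\val_\eta(x)\geq\Delta\Big(\frac T8-2-W\Big).
\]
Conditionally on $\mathcal G$, the expectation of the right-hand side is at least
\[
\Big(\frac{3T}{32}-2\Big)\Ex\Delta\geq\frac T{16}\,\Ex\Delta\geq2^{-11}C\,\Ex\Delta.
\]
Hence some choice of words in $\mathcal G$ has $\err_N\geq2^{-11}C\,\Ex\Delta$, and \eqref{eq:binomial} completes the proof.
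\end{proof}

In the following theorem, $\lesssim$ and $\asymp$ hide absolute positive constants only.
Both suprema range over all networks with $m$ arcs, all distributions on $\Omega^{(r)}$, and the stated partitions of $\Omega^{(r)}$.

\begin{theorem}\label{thm:sharp}
Let $2\leq r\leq m$ and $N\geq1$.
\begin{enumerate}
\item[(a)] For partitions into at most $K$ classes, where $K\geq2$,
\[
\sup\frac{\err_N}C\;\asymp\;\sqrt{\frac{\min\{N,\;K,\;m\ln(\eu r)\ln(\eu m/r)\}}N}.
\]
\item[(b)] For partitions into classes of size at most $M$, where $1\leq M\leq|\Omega^{(r)}|$,
\[
\sqrt{\frac{\min\{N,D_{m,r}\ln(\eu M)\}}N}\lesssim\sup\frac{\err_N}C
\lesssim\sqrt{\frac{D_{m,r}\ln\big(\eu M(1+N/D_{m,r})\big)}N}.
\]
For the fully stochastic model, $M=1$, the left-hand side is the exact order.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the upper bounds.
We always have $\err_N\leq C$ and $\sum_k\lambda_k^*\sqrt{\hat q_k}\leq C\sqrt K$.
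With Theorem~\ref{thm:main} and \eqref{eq:kappa}, this proves the upper bounds in (a) and for $M=1$.
Every positive frequency is at least $1/N$, so in (b) we have $1+\hat H\leq\ln(\eu M)+\ln(1+N/D)$.
As $D\ln(1+N/D)$ is increasing in $D$, we may replace $D$ by $D_{m,r}$.

For the lower bounds, consider first $m$ parallel arcs of unit capacity, so that $C=r$.
Take any partition in which $\{\emptyset\}$ is a class.
Give probability $1/2$ each to $\emptyset$ and to one scenario of $r$ arcs.
The zero flow and the saturating flow show that $\err_N\geq C\,\Ex(\hat q_{\{\emptyset\}}-1/2)_+$.
By symmetry and \eqref{eq:binomial}, this is at least $C/(16\sqrt N)$.
This example settles (a) for $K=2$.
It also settles both parts if $m<8$ or $T<1000$.
In these cases $m$ is bounded by an absolute constant, see \eqref{eq:sizes}, and so are $\kappa_{m,r}$ and $D_{m,r}\ln(\eu M)$.

Now let $m\geq8$ and $T\geq1000$.
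For $1\leq M\leq|\Omega^{(r)}|$, choose
\[
\ell=\min\{\lfloor T/100\rfloor,\;1+\lfloor\log_2M\rfloor\}.
\]
By \eqref{eq:sizes}, we have $\ln(\eu M)\leq2r\ln(\eu m/r)\leq128\,T$ and $D_{m,r}\leq16\cdot2^bh$.
Hence $\ell\gtrsim\ln(\eu M)$, and
\[
n^*:=2^bh\ell\gtrsim D_{m,r}\ln(\eu M).
\]
For (b), apply Lemma~\ref{lem:lower} with $n=n^*$.
Its classes have size $2^{\ell-1}\leq M$, and we let all other scenarios be singleton classes of probability zero.

For (a) with $K\geq3$, take $M=|\Omega^{(r)}|\geq\max\{2^r,(m/r)^r\}$.
Then $\ln M\geq\frac13r\ln(\eu m/r)$, so $n^*\gtrsim\kappa_{m,r}$.
Apply Lemma~\ref{lem:lower} with $n=\min\{n^*,K-1\}$, and collect all other scenarios in one class of probability zero.
\end{proof}

By part (a), the order $C\sqrt{K/N}$ which results from \eqref{eq:old} is correct in the worst case as long as $K\leq\min\{N,\kappa_{m,r}\}$.
Beyond $\kappa_{m,r}$ classes, the order of the worst-case error does not grow any further.

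The theorem also qualifies the view, suggested by \eqref{eq:old}, that coarser partitions are safer.
On every network, $O(D_{m,r}/\varepsilon^2)$ observations give the fully stochastic model an expected error of at most $\varepsilon C$.
For small $\varepsilon$, a suitable network and grouping require $\Omega(\kappa_{m,r}/\varepsilon^2)$ observations.
This is larger by a factor of order $r\ln(\eu m/r)$, that is, by the logarithm of the number of scenarios.

\section{Conclusion}

We bounded the generalization error of the hybrid flow model in terms of the capacities and an empirical entropy.
For failures of at most $r$ arcs, the bound has the correct worst-case order in $m$, $r$, $K$ and $N$ simultaneously.
In particular, a near-linear number of observations suffices to assess all feasible flows, however the scenarios are grouped.

Two questions are not settled here.
If the classes are restricted to size at most $M$, Theorem~\ref{thm:sharp}(b) places the required number of observations between the orders $D_{m,r}\ln(\eu M)/\varepsilon^2$ and $D_{m,r}\ln(\eu M/\varepsilon)/\varepsilon^2$.
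We know the exact order for $M=1$ and for $M\geq1/\varepsilon$, but not in the whole range between.
Furthermore, our lower bounds concern guarantees for all flows at once.
As Corollary~\ref{cor:value} suggests, a particular rule for choosing a flow may need fewer observations.

\end{document}
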